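\documentclass{article}
\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Sd}{\mathbb{S}^{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ssum}{\mathop{{\sum}^{*}}}

\begin{document}

\title{Sharp Rates for Block Thresholding on the Sphere\\ with Polynomial Blocks and Cycle Spinning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far needlet block thresholding on $\Sd$, $d\geq2$, can be
improved when a level with $N$ coefficients is cut into blocks of size
$\ell\approx N^{\eta}$, $0<\eta<1/2$, as proposed by Durastanti. We work in
Gaussian white noise, with $L^{p}$ loss, $2\leq p<\infty$, over Besov balls
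$\mathcal{B}_{\pi q}^{r}(M)$ with $1\leq\pi<p$ and $r>d/\pi$. Our lower bounds
allow arbitrary keep-or-kill decisions and averaging over several partitions
(cycle spinning). They show that a power of the sample size is lost on all
such balls in the regular zone, contrary to the rate stated for this method.
With round Voronoi blocks, no amount of spinning improves the exponent. With
scattered blocks, spinning does improve it in the sparse zone. For blocks of
comparable sizes we find the best rate obtainable from $N^{\zeta}$ partitions,
for every $\zeta>0$, and we attain it adaptively. In an explicit part of the
sparse zone, $\ell^{1/(p-1)}$ random rotations of a Voronoi tessellation into
lunes give the minimax rate.
\end{abstract}

\section{Introduction}

Term-by-term wavelet thresholding is minimax over Besov balls
$\mathcal{B}_{\pi q}^{r}(M)$ up to logarithmic factors \cite{djkp}. Hall,
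Kerkyacharian and Picard \cite{hkp} showed that such factors can be removed by
keeping or killing coefficients in groups. With blocks of length $\log n$, Cai
\cite{cai99} obtained the exact $L^{2}$ rate for $\pi\geq2$ and a logarithmic
excess for $\pi<2$, and Chesneau \cite{ches} gave the corresponding bounds in
$L^{p}$. Further work treats overlapping neighbourhoods \cite{cs}, data-driven
lengths and thresholds \cite{cz}, frames \cite{cfs} and the maxisets of various
block statistics \cite{afs}; see \cite{lmr} for recent $\ell_{p}$ bounds for
rules that select sets of coefficients. On the negative side, Cai \cite{cai08}
proved that exact adaptation requires pooling at least of the order of $\log n$
coefficients. That result limits how small the blocks may be. We study the cost
of large blocks, and how it depends on their shape.

On the sphere, the role of wavelets is played by the needlets of Narcowich,
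Petrushev and Ward \cite{npw1,npw2}. Baldi, Kerkyacharian, Marinucci and Picard
\cite{bkmp} thresholded them term by term, with the arrival directions of
cosmic rays in view. Durastanti thresholded them by blocks \cite{dur} and by
whole levels \cite{dur16}. In \cite{dur}, the $N_{j}$ coefficients of level $j$
are grouped by the Voronoi cells of a net into blocks of size
$\ell_{j}\approx N_{j}^{\eta}$, $0<\eta<1/2$. Theorem 1 of \cite{dur} states
that the $p$-th power of the $L^{p}$ error has the minimax order
$n^{-rp/(2r+d)}$ in the \emph{regular zone} $\pi\geq dp/(2r+d)$. In the
\emph{sparse zone} $\pi<dp/(2r+d)$, it states that the minimax exponent is
missed by at most
\begin{equation}
\delta=\frac{\eta d(1-\pi/p)}{2(r-d/\pi+d/2)}. \label{delta}
\end{equation}

We ask what can be achieved with blocks of this size if everything else is
free. The decisions may depend on all the data and the blocks may have any
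shape. Since no tessellation of the sphere is canonical, we also allow an
average over $\rho_{j}$ partitions at level $j$. This is the analogue of the
cycle spinning of Coifman and Donoho \cite{cd}. By convexity such an average
does no harm. We show that it can change the exponent of the risk.

Let $d\geq2$, $2\leq p<\infty$, $1\leq\pi<p$ and $r>d/\pi$. The answer involves
the exponents
\begin{equation}
\alpha_{1}=\frac{p\,r_{\eta}}{2r_{\eta}+d},\quad
r_{\eta}=r-\eta d\Big(\frac1\pi-\frac1p\Big),\qquad
\alpha_{2}(\tau)=\frac{p\,(r-d/\pi+d/p)}{2(r-d/\pi+d/2+d\tau)}.
\label{exponents}
\end{equation}
Here $\alpha_{2}(0)$ is the minimax exponent of the sparse zone. We prove the
following.

\begin{itemize}
\item No choice of shapes, decisions or number of partitions gives an exponent
above $\alpha_{1}$. Since $\alpha_{1}<rp/(2r+d)$, the regular-zone statement of
\cite{dur} fails whenever $\pi<p$, and no such choice repairs it.

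\item With one partition into blocks of comparable sizes, or with any number of
partitions into round blocks of comparable sizes, the best exponent is
$\min\{\alpha_{1},\alpha_{2}(\eta/p)\}$. The rule of \cite{dur}, with absolute
values in the block statistic, attains it. In the sparse zone its true loss is
strictly smaller than $\delta$.

\item With $\rho_{j}\approx N_{j}^{\zeta}$ partitions into blocks of comparable
sizes and any shape, the best exponent is
$\min\{\alpha_{1},\alpha_{2}(\tau(\zeta))\}$, where
\begin{equation}
\tau(\zeta)=\frac{\big(\eta-(p-1)\zeta\big)_{+}}{p}. \label{tau}
\end{equation}
The same exponent is reached with Voronoi cells whose centres lie on a randomly
rotated great circle.
\end{itemize}

In particular, an average of block thresholding estimators can be minimax
although each of them loses a power of $n$. We know of no earlier example of
this, nor of earlier lower bounds for averaged block rules.

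For one partition of an orthonormal basis, one spike in each block is the
natural hard case, and it accounts for the logarithm in \cite{cai99}. Two new
difficulties arise here. The spikes must be hard for all the partitions at
once. Moreover, needlets are redundant, so data-dependent weights might make
the noise of the retained blocks cancel in the reconstruction. We exclude this
by testing the error against a bounded function of the noise itself. The upper
bound borrows an idea from nonadaptive group testing \cite{ajs}: an inactive
item seldom shares a random pool with an active one. Variance reduction by
averaging hard decisions is also familiar from bagging \cite{by}.

Section \ref{sec:back} recalls needlets and Besov balls, and Section
\ref{sec:est} defines the estimators. The theorems are stated in Section
\ref{sec:main}, and Section \ref{sec:aux} contains three lemmas. Sections
\ref{sec:lower} and \ref{sec:upper} prove the lower and upper bounds. Section
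\ref{sec:concl} compares the rates.

\section{Background results\label{sec:back}}

We write $\dist$ for the geodesic distance on $\Sd$, $|Q|$ for the surface
measure of $Q\subset\Sd$, and $|R|$ for the cardinality of a finite set $R$.
The symbol $\|\cdot\|_{t}$ denotes the $L^{t}$ norm of a function or the
$\ell_{t}$ norm of a vector, and $p'=p/(p-1)$. Positive constants $c,C$ depend
only on the fixed parameters, never on $n$, $j$ or $f$, and $a\approx b$ means
$ca\leq b\leq Ca$. The facts on needlets below are in \cite{npw1,npw2,bkmp};
see also \cite{dx}.

Fix $B>1$ and a $C^{\infty}$ function $b\geq0$, supported in $[1/B,B]$, with
$\sum_{j\geq0}b^{2}(t/B^{j})=1$ for $t\geq1$. Let $L_{l}(\langle x,y\rangle)$
be the kernel of the projection onto spherical harmonics of degree $l$, and let
$\Phi_{j}$ be the operator with kernel
\[
\Phi_{j}(x,y)=\sum_{l}b(l/B^{j})L_{l}(\langle x,y\rangle).
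\]
It is a self-adjoint contraction of $L^{2}$. The cubature points $\xi_{jk}$,
$1\leq k\leq N_{j}$, form a maximal $cB^{-j}$-separated set with $c$ small, so
that $N_{j}\approx B^{dj}$. They carry weights $\lambda_{jk}\approx B^{-dj}$
which integrate exactly the polynomials of degree at most $2B^{j+1}$. The
needlets are $\psi_{jk}=\sqrt{\lambda_{jk}}\,\Phi_{j}(\cdot,\xi_{jk})$.

We take $f$ to have mean zero, since the mean can be estimated at the
parametric rate. With $\beta_{jk}=\langle f,\psi_{jk}\rangle$, and for any
square-summable array $(c_{jk})$,
\begin{equation}
f=\sum_{j,k}\beta_{jk}\psi_{jk},\qquad\|f\|_{2}^{2}=\sum_{j,k}\beta_{jk}^{2},
\qquad\Big\|\sum_{j,k}c_{jk}\psi_{jk}\Big\|_{2}^{2}\leq\sum_{j,k}c_{jk}^{2}.
\label{frame}
\end{equation}
For $1\leq t\leq\infty$ we have $\|\Phi_{j}g\|_{t}\leq C\|g\|_{t}$ and
\begin{equation}
\begin{aligned}
\Big\|\sum_{k}c_{k}\psi_{jk}\Big\|_{t}&\leq CN_{j}^{1/2-1/t}\|(c_{k})\|_{t},\\
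N_{j}^{1/2-1/t}\big\|(\langle g,\psi_{jk}\rangle)_{k}\big\|_{t}&\leq C\|g\|_{t}.
\end{aligned}
\label{norms}
\end{equation}

If $|i-j|\geq2$, then $\Phi_{j}\psi_{ik}=0$. If $|i-j|\leq1$, then
$\Phi_{j}\psi_{ik}$ is a needlet with the smooth window $b(t)b(B^{j-i}t)$, and
the localization theorem of \cite{npw1} gives
\begin{equation}
|\Phi_{j}\psi_{ik}(x)|\leq C\sqrt{N_{j}}\,
\big(1+B^{j}\dist(x,\xi_{ik})\big)^{-d-1}. \label{local}
\end{equation}
This window is not identically zero, because $b^{2}(t)+b^{2}(t/B)=1$ on
$[1,B]$, $b(1)=1$ and $b(B)=0$. As $L_{l}(1)\approx l^{d-1}$, for large $j$ and
$|i-j|\leq1$ we obtain
\begin{equation}
\|\psi_{ik}\|_{2}^{2}\geq\|\Phi_{j}\psi_{ik}\|_{2}^{2}
=\lambda_{ik}\sum_{l}b^{2}(l/B^{j})b^{2}(l/B^{i})L_{l}(1)\geq c. \label{mass}
\end{equation}

Throughout the paper we assume
\begin{equation}
d\geq2,\quad2\leq p<\infty,\quad1\leq\pi,q\leq\infty,\quad r>d/\pi,\quad M>0,
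\quad0<\eta<\tfrac12, \label{standing}
\end{equation}
and we put
\[
\sigma=\frac rd+\frac12-\frac1\pi>\frac12,\qquad\nu=\frac12-\frac1p,\qquad
\text{so that}\quad\alpha_{2}(\tau)=\frac{p(\sigma-\nu)}{2(\sigma+\tau)}.
\]
The Besov ball $\mathcal{B}_{\pi q}^{r}(M)$ consists of the mean-zero functions
with
\[
\|f\|_{\pi}+\big\|\big(B^{dj\sigma}\|(\beta_{jk})_{k}\|_{\pi}\big)_{j}\big\|_{q}
\leq M.
\]

\section{Averaged needlet block thresholding\label{sec:est}}

We observe $X_{n}(g)=\langle f,g\rangle+n^{-1/2}\mathsf{W}(g)$ for
$g\in L^{2}(\Sd)$, where $\mathsf{W}$ is a centred isonormal Gaussian process.
In units of the noise level, the empirical needlet coefficients are
\[
y_{jk}=\sqrt n\,X_{n}(\psi_{jk})=\theta_{jk}+z_{jk},\qquad
\theta_{jk}=\sqrt n\,\beta_{jk},\quad z_{jk}=\mathsf{W}(\psi_{jk}).
\]
By (\ref{frame}), the covariance matrix of finitely many $z_{jk}$ is bounded by
the identity. Hence any $1$-Lipschitz function $F$ of them satisfies
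$\Pb(F>\E F+t)\leq e^{-t^{2}/2}$.

Let $J_{n}$ be the largest integer with $B^{dJ_{n}}\leq n$, and put
\[
\ell_{j}=\lfloor N_{j}^{\eta}\rfloor,\qquad S_{j}=\lceil N_{j}^{1-\eta}\rceil,
\qquad\vartheta_{j}=N_{j}^{(\eta-1)/d}.
\]
A \emph{design} assigns to each $j\leq J_{n}$ partitions
$\mathcal{P}_{j1},\dots,\mathcal{P}_{j\rho_{j}}$ of $\{1,\dots,N_{j}\}$ into
blocks. It may depend on $n$, and it may be random, independently of the data.
An \emph{averaged block estimator} has the form
\begin{equation}
\widehat f=\frac1{\sqrt n}\sum_{j=0}^{J_{n}}\frac1{\rho_{j}}
\sum_{a=1}^{\rho_{j}}\sum_{R\in\mathcal{P}_{ja}}w_{R}\sum_{k\in R}
y_{jk}\psi_{jk}, \label{est}
\end{equation}
where the weights $w_{R}=w_{j,a,R}\in\{0,1\}$ are arbitrary measurable
functions of the data and the design. We shall use the following conditions,
each with a fixed constant $C_{0}$ and for all $j\leq J_{n}$.

\begin{itemize}
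\item[(H1)] \emph{Few blocks:} each $\mathcal{P}_{ja}$ has at most $C_{0}S_{j}$
blocks.

\item[(H2)] \emph{Comparable sizes:} each block satisfies
$\ell_{j}/C_{0}\leq|R|\leq C_{0}\ell_{j}$.

\item[(H3)] \emph{Round blocks:} each set $\{\xi_{jk}:k\in R\}$ has diameter at
most $C_{0}\vartheta_{j}$.

\item[(H4)] \emph{Scattered blocks:} the partitions of level $j$ are
independent and identically distributed, and for $k\neq k'$
\[
\Pb(k,k'\text{ lie in the same block of }\mathcal{P}_{j1})\leq
\frac{C_{0}}{S_{j}\dist(\xi_{jk},\xi_{jk'})}.
\]
\end{itemize}

Condition (H2) implies (H1), with another constant. The design of \cite{dur}
has $\rho_{j}=1$ and $|R|=\ell_{j}$. It satisfies (H3), because a Voronoi cell
of a maximal $\varepsilon$-net lies between caps of radii $\varepsilon/2$ and
$\varepsilon$. Lemma \ref{lem:design} verifies (H4) for independent copies of
either of the following partitions.

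\begin{itemize}
\item \emph{Shuffled blocks.} Permute the indices uniformly at random, and cut
the list into $S_{j}$ blocks whose sizes differ by at most one. This satisfies
(H2).

\item \emph{Lunes.} Put $S_{j}$ equally spaced points on a great circle, apply
a Haar-distributed rotation, and group the cubature points by the Voronoi cells
of these $S_{j}$ points. The cells are congruent lunes, like the segments of an
orange. This satisfies (H1). We do not claim (H2), as a lune contains about
$\ell_{j}$ cubature points only on average.
\end{itemize}

We use two rules for the weights. Fix $\kappa>\E|\mathcal{N}(0,1)|^{p}$ and let
$\ell_{R}=\max(|R|,\ell_{j})$. The first rule is
\begin{equation}
w_{R}^{(1)}=I\Big(\frac1{\ell_{R}}\sum_{k\in R}|y_{jk}|^{p}>\kappa\Big).
\label{rule1}
\end{equation}
For $|R|=\ell_{j}$ and even $p$ this is the rule of \cite{dur}. For odd $p$,
\cite{dur} omits the absolute values; our lower bounds cover that version too.

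The second rule depends on a parameter $\zeta>0$, and also keeps the blocks
that contain one outstanding coefficient. Let
$m_{j}(\mu)=|\{k:|y_{jk}|>\mu\}|$ and
\begin{align}
\mu_{j}^{0}&=\max\big\{N_{j}^{\tau(\zeta)},\,4\sqrt{p\log N_{j}}\big\},\notag\\
\widehat\mu_{j}&=\min\big\{\mu\geq\mu_{j}^{0}:\
\mu^{p}\geq\ell_{j}\,(m_{j}(\mu)/S_{j})^{2\eta}\big\},\label{muhat}\\
w_{R}^{(2)}&=\max\Big\{w_{R}^{(1)},\
I\Big(\max_{k\in R}|y_{jk}|>\widehat\mu_{j}\Big)\Big\}.\label{rule2}
\end{align}
The minimum exists because $m_{j}$ is nonincreasing and right-continuous. The
threshold rises when many coefficients exceed it, since averaging then removes
less of the noise in their blocks. Neither rule uses $r$, $\pi$, $q$ or $M$.

\section{Sharp rates of convergence\label{sec:main}}

Write
\[
\mathcal{R}_{n}(\widehat f)=\sup_{f\in\mathcal{B}_{\pi q}^{r}(M)}
\E\|\widehat f-f\|_{p}^{p},
\]
where the expectation includes the design. With the exponents
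(\ref{exponents}), define
\[
\Psi_{n}(\tau)=n^{-\alpha_{1}}+
\begin{cases}
n^{-\alpha_{2}(\tau)}, & \tau>0,\\
(\log n/n)^{\alpha_{2}(0)}, & \tau=0,
\end{cases}
\qquad\pi_{\eta}=\frac{d(p+2\eta)}{2r+d+2\eta d/p}.
\]
One checks that $\alpha_{1}-\alpha_{2}(\eta/p)$ has the sign of
$\pi_{\eta}-\pi$, and that $\pi_{\eta}>dp/(2r+d)$. All the bounds below hold
for sufficiently large $n$.

\begin{theorem}
\label{th:lower}Assume (\ref{standing}) and $\pi<p$. Let $\widehat f$ be any
estimator of the form (\ref{est}).

\begin{itemize}
\item[(a)] Under (H1), for any numbers $\rho_{j}$,
$\mathcal{R}_{n}(\widehat f)\geq c\,\Psi_{n}(0)\geq c\,n^{-\alpha_{1}}$.

\item[(b)] Under (H2), if $\rho_{j}\leq C_{0}N_{j}^{\zeta}$ with
$0\leq\zeta<\eta/(p-1)$, then
$\mathcal{R}_{n}(\widehat f)\geq c\,\Psi_{n}(\tau(\zeta))$.

\item[(c)] Under (H2) and (H3), for any numbers $\rho_{j}$,
$\mathcal{R}_{n}(\widehat f)\geq c\,\Psi_{n}(\eta/p)$.
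\end{itemize}

\noindent The constant does not depend on the weights, and depends on the
design only through $C_{0}$ and $\zeta$. Parts (a) and (c) remain true for
weights in $[0,1]$.
\end{theorem}

\begin{theorem}
\label{th:single}Assume (\ref{standing}) and $\pi<p$. Let $\widehat f$ use one
partition at each level, satisfying (H2), and the weights (\ref{rule1}). If
$\pi\neq\pi_{\eta}$, then
\[
\mathcal{R}_{n}(\widehat f)\approx\Psi_{n}(\eta/p).
\]
If $\pi=\pi_{\eta}$, the same holds with an extra factor $(\log n)^{p}$ in the
upper bound.
\end{theorem}

\begin{theorem}
\label{th:spun}Assume (\ref{standing}), $\pi<p$ and $\zeta>0$. Let $\widehat f$
use $\rho_{j}=\lceil N_{j}^{\zeta}\rceil$ partitions satisfying (H1) and (H4),
for instance shuffled blocks or lunes, and the weights (\ref{rule2}). Then
\[
\mathcal{R}_{n}(\widehat f)\leq C\,\Psi_{n}(\tau(\zeta)).
\]
\end{theorem}

Thus, for every $\zeta>0$, shuffled blocks are optimal among the designs with
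(H2) and $O(N_{j}^{\zeta})$ partitions. For $\zeta=\eta/(p-1)$, that is
$\rho_{j}\approx\ell_{j}^{1/(p-1)}$, both shuffled blocks and lunes are optimal
among all designs with (H1), however many partitions these use. Spinning
improves the exponent exactly when $\pi<\pi_{\eta}$, a range that contains the
sparse zone.

\begin{remark}
\label{rem:minimax}For $\pi\geq p$, the estimators of Theorems \ref{th:single}
and \ref{th:spun} have risk at most $Cn^{-rp/(2r+d)}$; this is proved in
Section \ref{sec:upper} and agrees with \cite{dur}. For $\pi<p$, the inequality
$\alpha_{2}(0)\leq\alpha_{1}$ is equivalent to
\begin{equation}
\Big(\frac p\pi-1\Big)\Big(1-\eta+\frac{2\eta}p\Big)\geq\frac{2r}d.
\label{deep}
\end{equation}
In this part of the sparse zone, Theorem \ref{th:spun} with $\zeta=\eta/(p-1)$
gives the rate $(\log n/n)^{\alpha_{2}(0)}$, which is minimax among all
estimators by (\ref{fano}) below. Under (H2) no smaller $\zeta$ suffices. If
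$\pi<p$ and (\ref{deep}) fails, then $\alpha_{1}$ is strictly below the usual
minimax exponent $\min\{rp/(2r+d),\alpha_{2}(0)\}$.
\end{remark}

\begin{remark}
\label{rem:log}The proof of Theorem \ref{th:lower}(a) also covers short blocks.
Let $\pi<p$, and suppose that each partition has at most $1+N_{j}/\ell$ blocks,
where $\ell=\ell(n)\to\infty$ and $\ell=n^{o(1)}$. Then, for any weights in
$[0,1]$ and any $\rho_{j}$,
\[
\mathcal{R}_{n}(\widehat f)\geq c\,n^{-rp/(2r+d)}\,\ell^{\,d(p/\pi-1)/(2r+d)}.
\]
For $p=2$ and $\ell=\log n$, the last factor is the $d$-dimensional form of the
one in the upper bound of \cite{cai99}.
\end{remark}

\section{Auxiliary results\label{sec:aux}}

The first two lemmas serve the upper bounds, and the third serves the lower
bounds.

\begin{lemma}
\label{lem:design}Shuffled blocks and lunes satisfy the inequality in (H4).
\end{lemma}

\begin{proof}
Write $N=N_{j}$ and $S=S_{j}\geq2$. For shuffled blocks the probability is at
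most $(\lceil N/S\rceil-1)/(N-1)\leq2/S$, and distances on $\Sd$ are bounded.

For lunes, we may fix the great circle and apply a Haar rotation $O$ to the two
points instead. The cell of a point is determined by its longitude, that is, by
the direction of its projection onto the plane of the circle. Antipodal points
almost surely lie in different cells. Otherwise let the two points be at
distance $2\phi$. Call one of them $x$, and write their midpoint as
$\bar x=x\cos\phi+x'\sin\phi$, with $x'$ a unit vector orthogonal to $x$. The
cells are convex, so it suffices to bound the probability that $Ox$ and
$O\bar x$ share a cell.

Let $e$ be a unit vector in the plane of the circle, orthogonal to $Ox$ and
chosen as a function of $Ox$. If $Ox$ and $O\bar x$ share a cell, their
longitudes differ by at most $C/S$, whence
\[
|\langle Ox',e\rangle|\sin\phi=|\langle O\bar x,e\rangle|\leq C/S.
\]
Given $Ox$, the vector $Ox'$ is uniform on the unit sphere of $(Ox)^{\perp}$, a
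space of dimension $d\geq2$. Therefore
$\Pb(|\langle Ox',e\rangle|\leq t)\leq Ct$. The probability in question is at
most $C/(S\sin\phi)\leq C/(S\phi)$, as $\phi$ is an acute angle.
\end{proof}

We write $y_{R},\theta_{R},z_{R}$ for the restrictions of $y,\theta,z$ to a
block $R$.

\begin{lemma}
\label{lem:block}For each fixed block $R$ of level $j$ there is a random
variable $\chi_{R}\geq0$ with $\E\chi_{R}^{p}\leq C\exp(-c\ell_{j}^{2/p})$ and
\[
\|w_{R}^{(1)}y_{R}-\theta_{R}\|_{p}^{p}\leq
C\min\{\|\theta_{R}\|_{p}^{p},\ell_{R}\}+C\chi_{R}^{p}.
\]
\end{lemma}

\begin{proof}
Let $\kappa_{0}=(\E|\mathcal{N}(0,1)|^{p})^{1/p}$, $\kappa_{2}=\kappa^{1/p}$
and $\kappa_{1}=(\kappa_{0}+\kappa_{2})/2$. Put
$\chi_{R}=(\|z_{R}\|_{p}-\kappa_{1}\ell_{R}^{1/p})_{+}$. The norm
$\|z_{R}\|_{p}$ is $1$-Lipschitz because $p\geq2$, and its mean is at most
$\kappa_{0}\ell_{R}^{1/p}$. Thus
$\Pb(\chi_{R}>t)\leq\exp(-c\ell_{j}^{2/p}-t^{2}/2)$, which gives the moment
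bound.

If $w_{R}^{(1)}=0$, the error is $\|\theta_{R}\|_{p}$, and this is at most
$(\kappa_{1}+\kappa_{2})\ell_{R}^{1/p}+\chi_{R}$. If $w_{R}^{(1)}=1$, the error
is $\|z_{R}\|_{p}\leq\kappa_{1}\ell_{R}^{1/p}+\chi_{R}$, and moreover
$(\kappa_{2}-\kappa_{1})\ell_{R}^{1/p}\leq\|\theta_{R}\|_{p}+\chi_{R}$. The
claim follows in both cases.
\end{proof}

Now fix a large level $j$ and write $N=N_{j}$. Let $\mathcal{I}$ be the set of
indices $u=(i,k)$ with $|i-j|\leq1$, and put $\varphi_{u}=\Phi_{j}\psi_{u}$. By
(\ref{local}) and the separation of the cubature points, for all $K\geq0$,
\begin{equation}
\begin{aligned}
\int_{\dist(x,\xi_{u})\geq KB^{-j}}
\big(\sqrt N|\varphi_{u}(x)|+\varphi_{u}(x)^{2}\big)\,dx&\leq\frac C{1+K},\\
\frac1{\sqrt N}\sum_{u:\ \dist(x,\xi_{u})\geq KB^{-j}}|\varphi_{u}(x)|
&\leq\frac C{1+K}.
\end{aligned}
\label{tails}
\end{equation}
Let $Z(x)=N^{-1/2}\mathsf{W}(\Phi_{j}(x,\cdot))$. Its variance $v$ does not
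depend on $x$ and is bounded uniformly in $j$. For $R\subset\mathcal{I}$ and
measurable $Q\subset\Sd$, define
\[
T_{R}(Q)=\sqrt N\int_{Q}\Big(\sum_{u\in R}z_{u}\varphi_{u}(x)\Big)\sin Z(x)\,dx.
\]
The next lemma shows that the noise of every large block, whatever its shape,
is positively correlated with the same bounded function $\sin Z$. This is why
different blocks cannot cancel one another.

\begin{lemma}
\label{lem:noise}For fixed $R$ and $Q$, and every $t\geq2$,
\[
\E T_{R}(Q)=e^{-v/2}\sum_{u\in R}\int_{Q}\varphi_{u}^{2},\qquad
\E|T_{R}(Q)-\E T_{R}(Q)|^{t}\leq C_{t}|R|^{t/2}.
\]
In particular $\E T_{R}(Q)\geq0$ and $\E T_{R}(\Sd)\geq c|R|$.
\end{lemma}

\begin{proof}
We have $\operatorname{Cov}(z_{u},Z(x))=N^{-1/2}\varphi_{u}(x)$. Gaussian
integration by parts gives
\[
\E[z_{u}\sin Z(x)]=N^{-1/2}\varphi_{u}(x)\,\E\cos Z(x)
=N^{-1/2}\varphi_{u}(x)e^{-v/2}.
\]
This yields the mean, and (\ref{mass}) yields the last assertion.

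Let $\mathsf{g}$ represent $\mathsf{W}$ on the polynomials of degree at most
$B^{j+2}$. It is a standard Gaussian vector in this finite-dimensional subspace
of $L^{2}$, with $z_{u}=\langle\mathsf{g},\psi_{u}\rangle$ and
$Z=N^{-1/2}\Phi_{j}\mathsf{g}$. As a function of $\mathsf{g}$, the variable
$T=T_{R}(Q)$ is smooth, with gradient
\[
\nabla T=\sum_{u\in R}c_{u}\psi_{u}
+\Phi_{j}\Big(I_{Q}\cos Z\sum_{u\in R}z_{u}\varphi_{u}\Big),\qquad
c_{u}=\sqrt N\int_{Q}\varphi_{u}\sin Z.
\]
By (\ref{tails}), $|c_{u}|\leq C$. Since $\Phi_{j}$ is a contraction,
(\ref{frame}) gives $\|\nabla T\|_{2}\leq C|R|^{1/2}+\|z_{R}\|_{2}$. We
conclude by the Gaussian Poincar\'e inequality
$\E|T-\E T|^{t}\leq C_{t}\E\|\nabla T\|_{2}^{t}$ of Maurey and Pisier
\cite{pisier}, together with $\E\|z_{R}\|_{2}^{t}\leq C_{t}|R|^{t/2}$.
\end{proof}

\section{Proof of Theorem \ref{th:lower} (lower bounds)\label{sec:lower}}

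We condition on the design and use a function $f$, possibly random, whose law
does not depend on the realized design. By Jensen's inequality it suffices to
bound $\E\|\widehat f-f\|_{p}$ from below. The weights may lie in $[0,1]$,
except in Case II.

Fix a large level $j<J_{n}$ and keep the notation of Lemma \ref{lem:noise}.
Write $\ell=\ell_{j}$ and $\vartheta=\vartheta_{j}$. We regard the blocks of
levels $j-1,j,j+1$ as subsets of $\mathcal{I}$, and set
\[
\ssum_{R}=\sum_{|i-j|\leq1}\frac1{\rho_{i}}\sum_{a=1}^{\rho_{i}}
\sum_{R\in\mathcal{P}_{ia}},\qquad
W_{u}=\ssum_{R}w_{R}I(u\in R)\in[0,1].
\]
The total retained weight and the normalized loss are
\[
\mathcal{W}=\sum_{u\in\mathcal{I}}W_{u}=\ssum_{R}w_{R}|R|,\qquad
\mathcal{L}=\sqrt n\,N^{-\nu}\|\widehat f-f\|_{p}.
\]

Consider $f=\mu n^{-1/2}\sum_{k}\omega_{k}\psi_{jk}$, where
$\omega\in\{0,1,-1\}^{N}$ has $m$ nonzero entries. Then $\theta$ is supported
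on $\mathcal{I}$, and (\ref{norms}) gives $\|\theta\|_{t}\leq C\mu m^{1/t}$ for
$1\leq t\leq\infty$. It also shows that $f\in\mathcal{B}_{\pi q}^{r}(M)$ as
soon as
\begin{equation}
\mu\,m^{1/\pi}N^{\sigma}\leq c\sqrt n. \label{member}
\end{equation}

The proof rests on two inequalities, valid for every outcome. By
(\ref{frame}),
\[
n\langle f-\widehat f,f\rangle=\|\theta\|_{2}^{2}
-\sum_{u}W_{u}(\theta_{u}+z_{u})\theta_{u},
\]
while $\|f\|_{p'}\leq C\mu n^{-1/2}N^{-\nu}m^{1/p'}$. H\"older's inequality
gives
\begin{equation}
\sum_{u}W_{u}\theta_{u}^{2}\geq\|\theta\|_{2}^{2}-\sum_{u}|z_{u}\theta_{u}|
-C\mu m^{1/p'}\mathcal{L}. \label{keep}
\end{equation}
So an accurate estimator must retain the signal. Next,
\[
\sqrt n\,\Phi_{j}(\widehat f-f)=\sum_{u}W_{u}z_{u}\varphi_{u}
-\sum_{u}(1-W_{u})\theta_{u}\varphi_{u}.
\]
Multiply by $\sqrt N\sin Z$ and integrate over any set $Q$, possibly random.
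Using H\"older's inequality, the boundedness of $\Phi_{j}$ on $L^{p}$, the
identity $1/2+\nu=1/p'$ and $\sqrt N\|\varphi_{u}\|_{1}\leq C$, we get
\begin{equation}
\ssum_{R}w_{R}T_{R}(Q)\leq C(N|Q|)^{1/p'}\mathcal{L}+C\mu m. \label{pay}
\end{equation}
So the noise of the retained blocks appears in the loss.

\medskip\textbf{CASE I:} \emph{Many spikes; part (a).}

Suppose that each partition of levels $j-1,j,j+1$ has at most $S$ blocks. Let
$K$ be a large constant, let $KS\leq m\leq N/K$, and put $\mu=(N/m)^{1/p}$.
Draw $\omega$ uniformly among the vectors with $m$ nonzero entries,
independently of the noise. We claim that
\begin{equation}
\E\mathcal{L}\geq cN^{1/p},\qquad\text{that is,}\qquad
\E\|\widehat f-f\|_{p}\geq c\sqrt{N/n}. \label{claim}
\end{equation}
The constants in the proof of this claim do not depend on $K$.

We may assume $\E\mathcal{L}\leq c_{1}N^{1/p}=c_{1}\mu m^{1/p}$ for a small
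constant $c_{1}$. Because the signs are symmetric, (\ref{frame}) and
(\ref{mass}) give
\[
\E\|\theta\|_{2}^{2}=\mu^{2}\frac mN\sum_{k}\|\psi_{jk}\|_{2}^{2}
\geq c\mu^{2}m.
\]
Also $\E\sum_{u}|z_{u}\theta_{u}|\leq C\mu m$ and $\mu\geq K^{1/p}$. For small
$c_{1}$ and large $K$, (\ref{keep}) therefore implies
\begin{equation}
\E\sum_{u}W_{u}\theta_{u}^{2}\geq c\mu^{2}m. \label{kept}
\end{equation}

Put $G_{uk}=|\langle\psi_{u},\psi_{jk}\rangle|$. By (\ref{norms}) with $t=1$,
this matrix has bounded row and column sums. As $|\theta_{u}|\leq C\mu$,
\[
\sum_{u\in R}\theta_{u}^{2}\leq C\mu^{2}Y_{R},\qquad
Y_{R}=\sum_{k}|\omega_{k}|g_{Rk},\qquad g_{Rk}=\sum_{u\in R}G_{uk}.
\]
Here $0\leq g_{Rk}\leq C$ and $\sum_{k}g_{Rk}\leq C|R|$. The variables
$|\omega_{k}|$ are negatively correlated indicators with mean $m/N$. Hence both
$\E Y_{R}$ and $\operatorname{Var}Y_{R}$ are at most $Cm|R|/N$. Now
$w_{R}Y_{R}\leq w_{R}\E Y_{R}+|Y_{R}-\E Y_{R}|$, and
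$\ssum_{R}|R|^{1/2}\leq C\sqrt{SN}$ by the Cauchy--Schwarz inequality. Thus
\[
\E\sum_{u}W_{u}\theta_{u}^{2}\leq
C\mu^{2}\Big(\frac mN\,\E\mathcal{W}+\sqrt{mS}\Big).
\]
Since $\sqrt{mS}\leq m/\sqrt K$, comparison with (\ref{kept}) gives
$\E\mathcal{W}\geq cN$ for large $K$.

Apply (\ref{pay}) with $Q=\Sd$. By Lemma \ref{lem:noise},
\[
CN^{1/p'}\E\mathcal{L}\geq c\,\E\mathcal{W}-C\ssum_{R}|R|^{1/2}-C\mu m
\geq N\big(c-CK^{-1}-CK^{-1/p'}\big).
\]
This proves (\ref{claim}) for large $K$.

For our choice of $\mu$, condition (\ref{member}) reads
\[
N^{r/d+1/2}(m/N)^{1/\pi-1/p}\leq c\sqrt n.
\]
Under (H1) we can take $m\approx N^{1-\eta}$ and a level with
$N\approx n^{d/(2r_{\eta}+d)}$. Then (\ref{claim}) gives
$\mathcal{R}_{n}(\widehat f)\geq cn^{-\alpha_{1}}$. In the setting of Remark
\ref{rem:log}, take instead $m\approx N/\ell(n)$ and
$N^{r/d+1/2}\approx\sqrt n\,\ell(n)^{1/\pi-1/p}$, which proves that remark.

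To finish part (a), we recall the classical bound, valid for all estimators,
\begin{equation}
\mathcal{R}_{n}(\widehat f)\geq c(\log n/n)^{\alpha_{2}(0)} \label{fano}
\end{equation}
(compare \cite{djkp,bkmp}). Note that
$\langle\psi_{u},\psi_{jk}\rangle=\sqrt{\lambda_{jk}}\,\varphi_{u}(\xi_{jk})$.
By (\ref{local}) and (\ref{mass}), we can select at least $cN$ cubature points,
separated by a large multiple of $B^{-j}$, such that
$\langle\psi_{jk}-\psi_{jk'},\psi_{jk}\rangle\geq c$ for any two of them. As
$\|\psi_{jk}\|_{p'}\leq CN^{-\nu}$, the corresponding functions
$\mu n^{-1/2}\psi_{jk}$ are at $L^{p}$ distance at least
$c\mu N^{\nu}n^{-1/2}$. Their Kullback--Leibler divergences are at most
$2\mu^{2}$. Take $\mu^{2}$ to be a small multiple of $\log N$, and
$N^{\sigma}\approx(n/\log n)^{1/2}$ subject to (\ref{member}). Fano's lemma
\cite[Chapter 2]{tsy} gives (\ref{fano}).

\medskip\textbf{One spike:} \emph{a step common to parts (b) and (c).}

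Part (a) already supplies the term $n^{-\alpha_{1}}$. Let $\tau=\tau(\zeta)$ in
part (b) and $\tau=\eta/p$ in part (c), so that $0<\tau\leq\eta/p$. Take
\[
f=\mu n^{-1/2}\psi_{j1},\qquad\mu=N^{\tau},\qquad
N^{\sigma+\tau}\approx\sqrt n,
\]
subject to (\ref{member}) with $m=1$. Then $\mu\to\infty$ and $\mu=o(\ell)$. It
suffices to prove $\E\mathcal{L}\geq c\mu$, for then
\[
\E\|\widehat f-f\|_{p}\geq cN^{\nu+\tau}n^{-1/2}\approx
n^{-\alpha_{2}(\tau)/p}.
\]

We may assume $\E\mathcal{L}\leq c_{1}\mu$ with $c_{1}$ small. We have
$\|\theta\|_{2}^{2}\geq c\mu^{2}$ and $\E\sum_{u}|z_{u}\theta_{u}|\leq C\mu$.
By (\ref{keep}) and Markov's inequality,
$\sum_{u}W_{u}\theta_{u}^{2}\geq\|\theta\|_{2}^{2}/2$ with probability at least
$3/4$. Since $B^{j}\vartheta\approx\ell^{1/d}\to\infty$, (\ref{tails}) shows
that the indices with $\dist(\xi_{u},\xi_{j1})>\vartheta$ contribute
$o(\mu^{2})$ to $\|\theta\|_{2}^{2}$. Hence, with probability at least $3/4$,
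\begin{equation}
W_{u_{0}}\geq\tfrac13\quad\text{for some }u_{0}\in\mathcal{I}\text{ with }
\dist(\xi_{u_{0}},\xi_{j1})\leq\vartheta. \label{event}
\end{equation}
In each of the next two cases we deduce that $\mathcal{L}\geq c\mu$ with
probability at least $1/2$, which completes the proof.

\medskip\textbf{CASE II:} \emph{Few partitions; part (b).}

On the event (\ref{event}), (H2) gives $\mathcal{W}\geq c\ell$. Let $Q$ be the
union of the caps of radius $KB^{-j}$ around the points $\xi_{u}$ with
$W_{u}>0$. By (\ref{tails}), every block with $w_{R}=1$ satisfies
\[
T_{R}(Q)\geq T_{R}':=T_{R}(\Sd)-\frac CK\sum_{u\in R}|z_{u}|.
\]
By Lemma \ref{lem:noise} we can fix $K$ and $c_{2}>0$ so that
$\E T_{R}'\geq2c_{2}|R|$ for all $R$. The sum $\sum_{u\in R}|z_{u}|$ is
$|R|^{1/2}$-Lipschitz, so $\E|T_{R}'-\E T_{R}'|^{t}\leq C_{t}|R|^{t/2}$ as
well. For $t>2/\eta$ it follows that
\[
\E\ssum_{R}\big(c_{2}|R|-T_{R}'\big)_{+}\leq
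\ssum_{R}\frac{\E|T_{R}'-\E T_{R}'|^{t}}{(c_{2}|R|)^{t-1}}
\leq CN\ell^{-t/2}\longrightarrow0.
\]
So, with probability tending to one,
$\ssum_{R}w_{R}T_{R}'\geq c_{2}\mathcal{W}-1$ for all choices of weights at
once.

The weights are $0$ or $1$, so each nonzero $W_{u}$ is at least $cN^{-\zeta}$.
Therefore $N|Q|\leq CN^{\zeta}\mathcal{W}$. With probability at least $1/2$,
(\ref{pay}) now gives
\[
C(N^{\zeta}\mathcal{W})^{1/p'}\mathcal{L}\geq c_{2}\mathcal{W}-1-C\mu
\geq c\,\mathcal{W},
\]
and hence
$\mathcal{L}\geq c\,\ell^{1/p}N^{-\zeta/p'}\approx N^{\tau(\zeta)}=\mu$.

\medskip\textbf{CASE III:} \emph{Round blocks; part (c).}

Let $Q$ be the cap of radius $K\vartheta$ around $\xi_{j1}$, so that
$N|Q|\approx\ell$. By (H3) we can fix $K$ with the following property: any
block with a point within distance $\vartheta$ of $\xi_{j1}$ lies at distance
at least $\vartheta$ from the complement of $Q$. For such a block, Lemma
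\ref{lem:noise}, (\ref{mass}) and (\ref{tails}) give $\E T_{R}(Q)\geq c\ell$.

Call a block \emph{near} if it has a point within distance $\vartheta$ of $Q$,
and \emph{far} otherwise. All the means $\E T_{R}(Q)$ are nonnegative, so on
the event (\ref{event})
\[
\ssum_{R\text{ near}}w_{R}\,\E T_{R}(Q)\geq c\ell.
\]
The near blocks lie in a cap containing at most $C\ell$ cubature points. By
(H2), each partition has a bounded number of them, and Lemma \ref{lem:noise}
gives
\[
\E\ssum_{R\text{ near}}|T_{R}(Q)-\E T_{R}(Q)|\leq C\sqrt\ell.
\]
For the far blocks, (\ref{tails}) gives
\[
\E\ssum_{R\text{ far}}|T_{R}(Q)|\leq\sqrt N\int_{Q}
\sum_{u:\ \dist(x,\xi_{u})\geq\vartheta}|\varphi_{u}(x)|\,dx
\leq C\ell^{1-1/d}.
\]
Both bounds are $o(\ell)$. Thus $\ssum_{R}w_{R}T_{R}(Q)\geq c\ell$ with
probability at least $1/2$, and then (\ref{pay}) gives
$\mathcal{L}\geq c\ell^{1/p}\approx\mu$. \ \rule{0.5em}{0.5em}

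\section{Proof of Theorems \ref{th:single} and \ref{th:spun} (upper
bounds)\label{sec:upper}}

The lower bound in Theorem \ref{th:single} is Theorem \ref{th:lower}(b) with
$\zeta=0$, so only upper bounds remain. Let $\widehat\theta_{j}^{a}$ be the
vector $(y_{jk})_{k}$ thresholded along $\mathcal{P}_{ja}$, and let
$\widehat\theta_{j}$ be the average over $a$. By (\ref{norms}) and Minkowski's
inequality,
\begin{equation}
\sqrt n\big(\E\|\widehat f-f\|_{p}^{p}\big)^{1/p}\leq
C\sum_{j\leq J_{n}}N_{j}^{\nu}
\big(\E\|\widehat\theta_{j}-\theta_{j}\|_{p}^{p}\big)^{1/p}
+C\sum_{j>J_{n}}N_{j}^{\nu}\|\theta_{j}\|_{p}. \label{sum}
\end{equation}
Assume first that $\pi<p$. Put $D(N)=\sqrt n\,N^{-\sigma}$, so that
$\|\theta_{j}\|_{p}\leq\|\theta_{j}\|_{\pi}\leq CD(N_{j})$. The last sum in
(\ref{sum}) is at most $C\sqrt n\,n^{-(\sigma-\nu)}$. It contributes at most
$Cn^{-\alpha_{2}(0)}$ to the risk, because $2\sigma>1$. Define
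\[
F(N,\mu)=\min\big\{N,\ D(N)^{\pi}\mu^{p-\pi},\ D(N)^{p}\big\}.
\]
In the first two steps we fix a level and drop the index $j$.

\medskip\textbf{STEP I:} \emph{One level, first rule.}

Under (H2),
$\min\{\|\theta_{R}\|_{p}^{p},\ell_{R}\}\leq
C\ell^{1-\pi/p}\|\theta_{R}\|_{\pi}^{\pi}$. Summing Lemma \ref{lem:block} over
the blocks, we obtain
\begin{equation}
\E\|\widehat\theta-\theta\|_{p}^{p}\leq CF(N,N^{\eta/p})+CN^{3/2-p}.
\label{level1}
\end{equation}

\medskip\textbf{STEP II:} \emph{One level, second rule.}

A killed block has $\|y_{R}\|_{p}^{p}\leq\kappa\ell_{R}$, and (H1) gives
$\sum_{R\in\mathcal{P}_{a}}\ell_{R}\leq CN$. So we always have
\begin{equation}
\|\widehat\theta-\theta\|_{p}^{p}\leq C(N+\|z\|_{p}^{p}). \label{crude}
\end{equation}
The event $\mathcal{E}=\{\|z\|_{\infty}\leq\mu^{0}/2\}$ fails with probability
at most $2N^{1-2p}$. By (\ref{crude}) and the Cauchy--Schwarz inequality, its
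complement contributes at most $CN^{3/2-p}$ to
$\E\|\widehat\theta-\theta\|_{p}^{p}$.

Let $\Gamma=\{k:|y_{k}|>\widehat\mu\}$ and $m=|\Gamma|$. These depend on the
data but not on the design. Let $V_{k}$ be the fraction of the $\rho$
partitions in which the block of $k$ meets $\Gamma$. On a block that meets
$\Gamma$ the error is $z_{R}$, and on any other block it is
$w_{R}^{(1)}y_{R}-\theta_{R}$. By convexity and Lemma \ref{lem:block},
\begin{equation}
\|\widehat\theta-\theta\|_{p}^{p}\leq C\sum_{k}V_{k}^{p}|z_{k}|^{p}
+C\sum_{k\notin\Gamma}|\theta_{k}|^{p}
+\frac C\rho\sum_{a}\sum_{R\in\mathcal{P}_{a}}\chi_{R}^{p}. \label{split}
\end{equation}
The last term has mean at most $CN^{3/2-p}$. The gain from averaging occurs in
the first term.

Condition on the data. For $k\notin\Gamma$, the variable $\rho V_{k}$ is
binomial with $\rho$ trials and success probability
\[
P_{k}\leq\frac{C_{0}}S\sum_{k'\in\Gamma}\frac1{\dist(\xi_{k},\xi_{k'})}.
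\]
Fix $t\in(1+2\eta,2)$. Since $t<d$, the separation of the cubature points gives
$\sum_{k\neq k'}\dist(\xi_{k},\xi_{k'})^{-t}\leq CN$ for each $k'$. By
Minkowski's inequality,
\[
\Big(\frac1N\sum_{k\notin\Gamma}P_{k}^{t}\Big)^{1/t}\leq\frac{Cm}S.
\]
Let $t^{*}$ be the exponent conjugate to $t/(1+2\eta)$, and put
$\Xi=(N^{-1}\sum_{k}|z_{k}|^{pt^{*}})^{1/t^{*}}$, so that $\E\Xi\leq C$.
H\"older's inequality gives
\begin{equation}
\sum_{k\notin\Gamma}P_{k}^{\gamma}|z_{k}|^{p}\leq C\,\Xi\,N(m/S)^{\gamma}
\qquad\text{for }\gamma=1\text{ and }\gamma=1+2\eta. \label{holder}
\end{equation}
Rosenthal's inequality \cite{ros} for a binomial variable reads
\[
\E[V_{k}^{p}\mid X_{n}]\leq C(P_{k}^{p}+\rho^{1-p}P_{k}).
\]
We also have $P_{k}^{p}\leq P_{k}^{1+2\eta}$ and $N/S\leq2\ell$. On
$\mathcal{E}$, each $k\in\Gamma$ contributes at most $\widehat\mu^{p}$ to the
first sum in (\ref{split}). Hence, on $\mathcal{E}$, (\ref{holder}) yields
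\begin{align*}
\E\Big[\sum_{k}V_{k}^{p}|z_{k}|^{p}\,\Big|\,X_{n}\Big]
&\leq m\widehat\mu^{p}+C\,\Xi\,m\big(\ell(m/S)^{2\eta}+\ell\rho^{1-p}\big)\\
&\leq C(1+\Xi)\,m\widehat\mu^{p}.
\end{align*}
The last step uses (\ref{muhat}) and
$\ell\rho^{1-p}\leq N^{p\tau(\zeta)}\leq\widehat\mu^{p}$.

On $\mathcal{E}$ we have $|\theta_{k}|>\widehat\mu/2$ for $k\in\Gamma$, and
$|\theta_{k}|\leq2\widehat\mu$ for $k\notin\Gamma$. Therefore
\begin{equation}
\E\|\widehat\theta-\theta\|_{p}^{p}\leq
C\,\E\Big[I_{\mathcal{E}}(1+\Xi)\sum_{k}\min(|\theta_{k}|,\widehat\mu)^{p}\Big]
+CN^{3/2-p}. \label{oracle}
\end{equation}

It remains to bound $\widehat\mu$. On $\mathcal{E}$, for every
$\mu\geq\mu^{0}$, at most $(2\|\theta\|_{\pi}/\mu)^{\pi}\leq C(D(N)/\mu)^{\pi}$
of the $|y_{k}|$ exceed $\mu$. Let $\mu^{1}(N)$ be the positive solution of
\begin{equation}
\mu^{p}=N^{\eta}\big(D(N)^{\pi}\mu^{-\pi}N^{\eta-1}\big)^{2\eta}. \label{muone}
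\end{equation}
Then (\ref{muhat}) gives $\widehat\mu\leq\max\{\mu^{0},C\mu^{1}(N)\}$ on
$\mathcal{E}$. The sum in (\ref{oracle}) is at most
$\min\{\|\theta\|_{p}^{p},\widehat\mu^{p-\pi}\|\theta\|_{\pi}^{\pi}\}$.
Together with (\ref{crude}), this proves
\begin{equation}
\E\|\widehat\theta-\theta\|_{p}^{p}\leq
CF(N,\mu^{0})+CF(N,\mu^{1}(N))+CN^{3/2-p}. \label{level2}
\end{equation}

\medskip\textbf{STEP III:} \emph{Summation over the levels.}

The remainders $N_{j}^{3/2-p}$ add a bounded amount to (\ref{sum}), hence
$O(n^{-p/2})$ to the risk. For $j\leq J_{n}$ we have
$\mu_{j}^{0}\leq CN_{j}^{\tau(\zeta)}$ if $\tau(\zeta)>0$, and
$\mu_{j}^{0}\leq C\sqrt{\log n}$ otherwise. By (\ref{level1}) and
(\ref{level2}), it remains to bound
\[
\Sigma=\sum_{j}N_{j}^{\nu}F(N_{j},\mu(N_{j}))^{1/p}
\]
for three functions $\mu(N)$, namely $N^{\tau}$ with $0<\tau\leq\eta/p$, the
constant $\sqrt{\log n}$, and $\mu^{1}(N)$. In each case
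\[
h(N)=N^{\nu}D(N)^{\pi/p}\mu(N)^{1-\pi/p}
\]
is a fixed power of $N$ multiplied by a factor depending on $n$.

Let $N_{-}=n^{d/(2r_{\eta}+d)}$, so that
$D(N_{-})^{\pi}=N_{-}^{1-\eta+\eta\pi/p}$ and
$N_{-}^{1/2}=\sqrt n\,n^{-\alpha_{1}/p}$. Let $N_{+}$ solve $\mu(N)=D(N)$. Its
values, listed below, satisfy $N_{-}\leq N_{+}\leq n^{C}$ for large $n$. We
have
\[
h(N_{-})=N_{-}^{1/2}\big(\mu(N_{-})N_{-}^{-\eta/p}\big)^{1-\pi/p},\qquad
h(N_{+})=\sqrt n\,N_{+}^{-(\sigma-\nu)}.
\]
In the definition of $F$, use the first entry below $N_{-}$, the third above
$N_{+}$, and the second in between. The two outer sums are geometric, so
\[
\Sigma\leq CN_{-}^{1/2}+Ch(N_{+})+\sum_{N_{-}\leq N_{j}\leq N_{+}}h(N_{j}).
\]
If $h$ is not constant in $N$, the middle range is also geometric, and its sum
is at most $C(h(N_{-})+h(N_{+}))$. If $h$ is constant, that sum is at most
$Ch(N_{-})\log n=Ch(N_{+})\log n$.

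\begin{itemize}
\item Let $\mu(N)=N^{\tau}$. Then $N_{+}=n^{1/(2\sigma+2\tau)}$ and
$h(N_{+})=\sqrt n\,n^{-\alpha_{2}(\tau)/p}$. If $\tau<\eta/p$, then
$h(N_{-})\log n\leq CN_{-}^{1/2}$. If $\tau=\eta/p$, then
$h(N_{-})=N_{-}^{1/2}$, and $h$ is constant only for $\pi=\pi_{\eta}$. Thus
$\Sigma\leq C\sqrt n\,\Psi_{n}(\tau)^{1/p}$, with an extra factor $\log n$ only
when $\tau=\eta/p$ and $\pi=\pi_{\eta}$.

\item Let $\mu(N)=\sqrt{\log n}$. Then $N_{+}=(n/\log n)^{1/(2\sigma)}$,
$h(N_{+})=\sqrt n\,(\log n/n)^{\alpha_{2}(0)/p}$ and
$h(N_{-})\log n\leq CN_{-}^{1/2}$. Thus
$\Sigma\leq C\sqrt n\,\Psi_{n}(0)^{1/p}$.

\item Let $\mu(N)=\mu^{1}(N)$. By (\ref{muone}), $\mu(N_{-})=N_{-}^{\eta/p}$,
so $h(N_{-})=N_{-}^{1/2}$. Moreover $\mu(N)=D(N)$ means $D(N)=N^{-\tau_{1}}$,
where $\tau_{1}=\eta(1-2\eta)/p\in(0,\sigma)$. So
$N_{+}=n^{1/(2\sigma-2\tau_{1})}$ and
$h(N_{+})\log n\leq C\sqrt n\,n^{-\alpha_{2}(0)/p}$. Again
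$\Sigma\leq C\sqrt n\,\Psi_{n}(0)^{1/p}$.
\end{itemize}

The first case with $\tau=\eta/p$ proves Theorem \ref{th:single}. For $\zeta>0$
we have $\tau(\zeta)<\eta/p$ and $\Psi_{n}(0)\leq C\Psi_{n}(\tau(\zeta))$, so
the three cases together prove Theorem \ref{th:spun}.

Finally, let $\pi\geq p$, as in Remark \ref{rem:minimax}. Lemma
\ref{lem:block}, (\ref{crude}) and (\ref{oracle}) do not involve $\pi$. For
both rules they give
\[
\E\|\widehat\theta_{j}-\theta_{j}\|_{p}^{p}\leq
C\min\{N_{j},\|\theta_{j}\|_{p}^{p}\}+CN_{j}^{3/2-p}.
\]
By H\"older's inequality,
$N_{j}^{\nu}\|\theta_{j}\|_{p}\leq C\sqrt n\,N_{j}^{-r/d}$. Splitting
(\ref{sum}) at $N_{j}\approx n^{d/(2r+d)}$ gives
$\mathcal{R}_{n}(\widehat f)\leq Cn^{-rp/(2r+d)}$. \ \rule{0.5em}{0.5em}

\section{Conclusions\label{sec:concl}}

We compare our rates with those of \cite{dur}, under the assumptions
(\ref{standing}). In the regular zone, the rate stated there holds for the rule
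(\ref{rule1}) if and only if $\pi\geq p$. Quadratic loss is no exception: for
$p=2$ and $\pi<2$, the exact rate is $n^{-2r_{\eta}/(2r_{\eta}+d)}$. Blocks of
size $N_{j}^{\eta}$ then cost $\eta d(1/\pi-1/2)$ derivatives, whatever their
shape and however many partitions are averaged.

In the sparse zone, where $(\sigma-\nu)/\sigma<1-\pi/p$, the loss
(\ref{delta}) can be reduced to
\[
\alpha_{2}(0)-\alpha_{2}(\eta/p)=\frac\eta{2\sigma}\cdot
\frac{\sigma-\nu}{\sigma+\eta/p}<\frac\eta{2\sigma}\Big(1-\frac\pi p\Big)=\delta.
\]
With blocks of comparable sizes it can be reduced further only by using many
partitions and also giving up round blocks. Either change alone leaves the
exponent as it is. For example, take $d=2$, $p=6$, $\pi=1$, $r=3$ and
$\eta=1/3$.

\begin{center}
\begin{tabular}{ll}
\hline
Procedure & Risk\\
\hline
Upper bound stated in \cite{dur} & $n^{-67/36}$\\
Estimator of \cite{dur}, exact order & $n^{-36/19}$\\
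Best with one partition, under (H2) & $n^{-36/19}$\\
Best with any number of partitions, under (H2), (H3) & $n^{-36/19}$\\
Lunes, $\lceil N_{j}^{1/15}\rceil$ random rotations & $(\log n/n)^{2}$\\
Minimax over all estimators & $(\log n/n)^{2}$\\
\hline
\end{tabular}
\end{center}

The reason is that keeping one spike means keeping about $\ell_{j}$ noisy
coefficients in each partition. Round blocks place all this noise in one cap.
Scattered blocks spread it over about $\rho_{j}\ell_{j}$ coefficients, with
weight $1/\rho_{j}$ each, and its cost falls from $\ell_{j}$ to
$\ell_{j}\rho_{j}^{1-p}$. When there are as many spikes as blocks, a fixed
fraction of the level has to be kept, and there is no room to spread the noise.
This produces the exponent $\alpha_{1}$.

These results describe the limits of polynomial blocks. Term-by-term
thresholding \cite{bkmp} and logarithmic blocks \cite{cai99,ches} lose at most
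logarithmic factors in their respective models, so short blocks remain
preferable when $\pi<p$ and (\ref{deep}) fails. We have not determined the
logarithmic factor in Theorem \ref{th:single} at $\pi=\pi_{\eta}$. We also
leave open whether Theorem \ref{th:lower}(b) holds for fractional weights, or
under (H1) alone.

\end{document}
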